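\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newcommand{\USC}{\mathcal{USC}}
\newcommand{\NSC}{\mathcal{NSC}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Average Sensitivity of Spectral Clustering via Folding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering is often run on a graph from which some edges are missing.
Peng and Yoshida showed that, when edges are deleted at random, the expected change in its output is controlled by $\lambda_2/\lambda_3^2$, where $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of the (normalized) Laplacian.
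Their proof rests on the improved Cheeger inequality and on matrix concentration.

We first give a short, self-contained proof of this theorem for both Laplacians, under fewer assumptions.
The main step is to fold the second eigenvector $v$ into $|v-c|$, with $c$ chosen so that the result is orthogonal to $v$.
Then, by folding several times, we recover their bound for $k$ clusters and improve its dependence on the spectrum from $\sqrt{\lambda_k}/\lambda_{k+1}$ to $\lambda_k/\lambda_{k+1}$.
\end{abstract}

\section{Introduction}

Spectral clustering splits a graph by sorting its vertices according to the second eigenvector of a Laplacian and taking the best cut along this order; see~\cite{Lux} for background.
In practice the graph is seldom known exactly, and so it matters whether the answer survives the loss of some edges.
The \emph{average sensitivity} of an algorithm, introduced by Varma and Yoshida~\cite{VY}, measures this by the expected distance between its outputs before and after a random deletion.

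Peng and Yoshida~\cite{PY} proved that, if $\lambda_3$ is large enough relative to the deletion rate, then spectral clustering on an $n$-vertex graph of maximum degree $\Delta$ has average sensitivity $O(\Delta n\lambda_2/\lambda_3^2+1)$.
They proved the corresponding bound for the normalized Laplacian as well.
Their argument passes from the first output to an optimal cut of the original graph, then to an optimal cut of the perturbed graph, and then to the second output.
Each passage uses the improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan, and Trevisan~\cite{KLLOT}, whose proof takes several pages and has to be adapted to the unnormalized Laplacian.
The argument also needs matrix concentration and an assumption on network reliability.

\subsection{Our contributions}

We prove the theorem of Peng and Yoshida from the spectral theorem, the min--max principle, and Markov's inequality.
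The proof has three steps, each about a paragraph long.
\begin{itemize}
\item With high probability no vertex loses many edges, and then $\lambda_3$ at most halves.
\item Let $v$ be the second eigenvector. For suitable numbers $c$ and $a$, the \emph{folded} vector $|v-c|-a$ is orthogonal to the first two eigenvectors. It varies no more than $v$ along any edge, so its squared norm is at most $\lambda_2/\lambda_3$. Thus $v$ is close to a vector with the two values $c\pm a$, and the cut at $c$ is sparse.
\item Both outputs are sparse cuts of the perturbed graph. If they were far apart, they would split it into three parts with small boundaries, contradicting the first step.
\end{itemize}
The second step is the new ingredient.
It takes the place of the improved Cheeger inequality, and it needs neither the ordinary Cheeger inequality nor the averaging over thresholds behind it.
Optimal cuts play no role, disconnected graphs need no separate treatment, and the reliability assumption disappears.
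The same three lemmas serve both Laplacians (Theorems~\ref{thm:un} and~\ref{thm:no}).

Next, we turn to the companion result of~\cite{PY} for $k$ clusters.
Folding $k-1$ times gives a stronger bound (Theorem~\ref{thm:k}) without the higher-order Cheeger inequality.
This extension uses the classical Hobby--Rice theorem, and the proof of the main theorem does not depend on it.

The principle behind all three results is the following.
\begin{framed}
\noindent
Folding a vector never increases its energy, and a well-placed fold makes it orthogonal to the bottom eigenvectors.
A large eigenvalue ratio therefore forces those eigenvectors to be nearly step functions.
\end{framed}

\subsection{Organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:pre} fixes notation.
Section~\ref{sec:un} contains the whole proof for the unnormalized Laplacian, and Section~\ref{sec:no} deduces the normalized case.
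Section~\ref{sec:k} treats $k$ clusters, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

Kwok et al.~\cite{KLLOT} introduced the idea of approximating the second eigenvector by a step function when a higher eigenvalue is large.
They pass to a nonnegative vector of small support, choose the steps greedily, bound the error by constructing disjointly supported test functions, and round with a non-uniform random threshold.
Kwok, Lau, and Lee~\cite{KLL} gave a different proof, by an induction along the sorted eigenvector together with graph powering.
Our argument differs in two respects.
The approximation has only two values and comes from one application of the intermediate value theorem, and we examine only the cut between these values.
The resulting bound on the cut is weaker than that of~\cite{KLLOT} by a factor of order $\sqrt{\Delta/\lambda_3}$.
Nothing is lost in the final theorem, because~\cite{PY} pays this factor twice: once for the approximation ratio of the algorithm and once for the value of the optimum.

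Our third step is not new.
It is the three-set argument of~\cite[Corollary~4.17]{KLLOT}, also used in~\cite{PY}, which we apply directly to the two outputs.
Perturbation bounds of Davis--Kahan type~\cite{Lux} control eigenvectors, but do not by themselves control the cut that the sweep selects.
For example, Acharya et al.~\cite{ABA} use them to study the sign cut under diagonal noise, in terms of the margins of the eigenvector.

For $k$ clusters, \cite{PY} combines the higher-order Cheeger inequality of Lee, Oveis Gharan, and Trevisan~\cite{LOT} with the analysis of $k$-means by Peng, Sun, and Zanetti~\cite{PSZ}.
These have since been sharpened by Li~\cite{Li} and by Macgregor and Sun~\cite{MS}, respectively.
From~\cite{PSZ,MS} we take the comparison between the bottom eigenspace and the span of the cluster indicators, and from~\cite{LOT} the isotropy of the spectral embedding.
The pair weights in Lemma~\ref{lem:spread} also occur in~\cite{Li}.

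Folding has precedents outside graph theory.
Girouard, Nadirashvili, and Polterovich~\cite{GNP} fold trial functions to gain orthogonality when bounding the second positive Neumann eigenvalue of a planar domain.
Functions of slope $\pm1$ with topologically chosen breakpoints are the simplest perfect splines, a standard tool in the theory of $n$-widths; see, e.g.,~\cite{MP}.

\section{Preliminaries}\label{sec:pre}

Throughout, $G=(V,E)$ is a simple graph on $n\ge3$ vertices with degrees $d_x$, maximum degree $\Delta$, and minimum degree $\tau$.
For $S\subseteq V$, we write $\overline S=V\setminus S$, and $\partial S$ for the set of edges between $S$ and $\overline S$.
To treat both Laplacians at once, we give each vertex a weight $\mu(x)>0$ and put $\mu(S)=\sum_{x\in S}\mu(x)$.
The choice $\mu=1$ gives the size of $S$, and $\mu=d$ gives its volume $\vol(S)$. We write $\vol(G)=\vol(V)$.
Logarithms may be taken to base $e$ or $2$.

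\subsection{Average Sensitivity}

The distance between two partitions of $V$ into $k$ nonempty parts is
\[
D_\mu(\mathcal A,\mathcal B)=\min_\sigma\sum_{i=1}^k\mu(A_i\triangle B_{\sigma(i)})\le2\mu(V),
\]
the minimum being over permutations $\sigma$.
For two cuts this reads
\[
D_\mu(S,T)=2\min\{\mu(S\triangle T),\mu(S\triangle\overline T)\}\le\mu(V).
\]
We write $F\sim_pE$ when $F$ contains each edge independently with probability $p$, and $G-F=(V,E\setminus F)$.
As in~\cite{PY}, the \emph{$p$-average sensitivity} of an algorithm is the expected distance between its outputs on $G$ and on $G-F$.
It is taken \emph{with respect to size} if $\mu=1$, and \emph{with respect to volume} if $\mu$ is the degree in $G$.

\subsection{Spectral Graph Theory}

For $f,g\in\R^V$, define the inner product and the \emph{energy}
\[
\ip fg=\sum_{x\in V}\mu(x)f(x)g(x),\qquad Q_G(f)=\sum_{\{x,y\}\in E}(f(x)-f(y))^2 .
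\]
Norms and orthogonality in $\R^V$ refer to this inner product.
Let $L_G$ be the Laplacian, so that $Q_G(f)=f^\top L_Gf$.
The operator $\mathrm{diag}(\mu)^{-1}L_G$ is self-adjoint.
We denote its eigenvalues by $0=\lambda_1(G,\mu)\le\dots\le\lambda_n(G,\mu)$, and we let $v_1,\dots,v_n$ be any corresponding orthonormal eigenvectors with $v_1$ constant.
Arguments and subscripts are dropped when no confusion can arise.
The unnormalized and normalized Laplacians have the eigenvalues $\lambda_i(G):=\lambda_i(G,1)$ and $\nu_i(G):=\lambda_i(G,d)$, respectively.

We use the spectral theorem and the min--max principle in the form
\begin{equation}\label{eq:spec}
Q(f)=\sum_i\lambda_i\ip f{v_i}^2,\qquad
\lambda_i=\min_{\dim W=i}\ \max_{0\ne f\in W}\frac{Q(f)}{\norm f^2}.
\end{equation}
In particular, for fixed $\mu$, deleting edges cannot increase an eigenvalue.
Since $(a-b)^2\le2a^2+2b^2$,
\begin{equation}\label{eq:top}
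Q(f)\le2\sum_xd_xf(x)^2,\qquad\text{and so}\qquad\lambda_n\le2\Delta_\mu,\quad\text{where }\Delta_\mu=\max_x\frac{d_x}{\mu(x)}.
\end{equation}

\subsection{Spectral Clustering}

The \emph{ratio} of a cut $\emptyset\ne S\subsetneq V$ is
\[
h_{G,\mu}(S)=\frac{|\partial S|}{\min\{\mu(S),\mu(\overline S)\}}.
\]
The \emph{sweep algorithm} sorts the vertices by $v_2$ and returns a nonempty proper prefix of minimum ratio, breaking all ties arbitrarily.
For $\mu=1$ this is the algorithm $\USC_2$ of~\cite{PY}.
When $\mu$ is the degree in the input graph, the ratio is the conductance and the algorithm is $\NSC_2$.
On a graph with an isolated vertex, the normalized algorithms may return any partition.

\section{Spectral Clustering with Unnormalized Laplacian}\label{sec:un}

This section proves the main theorem, which is Theorem~4.1 of~\cite{PY} with an explicit constant.

\begin{theorem}\label{thm:un}
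Under Assumption~\ref{as:un}, the $p$-average sensitivity of $\USC_2$ with respect to size is at most
\[
128\,\frac{\lambda_2(G)}{\lambda_3(G)^2}\cdot\Delta n+1 .
\]
\end{theorem}

After stating the assumption, we take the three steps in turn.
The lemmas are stated for arbitrary weights $\mu$ so that they can be reused.

\subsection{Assumptions}

\begin{assumption}\label{as:un}
$\lambda_3(G)\ge\max\{24p\Delta,\,48\log n\}$.
\end{assumption}

This is exactly condition~(i) of~\cite[Assumption~4.2]{PY}.
We do not need conditions~(ii) and~(iii) there, which restrict $\lambda_2/\lambda_3^2$ and the probability that the deletion disconnects a component.

\subsection{Average Sensitivity of Eigenvalues}

\begin{lemma}\label{lem:del}
Let $\lambda=\lambda_j(G,\mu)$, and suppose that $\lambda\mu(x)\ge\max\{24pd_x,48\log n\}$ for all $x$.
With probability at least $1-n^{-7}$ over $F\sim_pE$, every vertex $x$ lies on at most $\lambda\mu(x)/4$ edges of $F$, and $\lambda_j(G-F,\mu)\ge\lambda/2$.
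\end{lemma}

\begin{proof}
Let $X$ count the edges of $F$ at $x$, and let $t=\lambda\mu(x)/4\ge\max\{6pd_x,12\log n\}$.
Then $\E[4^X]=(1+3p)^{d_x}\le e^{t/2}\le2^t$, so Markov's inequality gives $\Pr[X>t]\le2^{-t}\le n^{-8}$.
A union bound proves the first claim.
When it holds, \eqref{eq:top} applied to the graph $(V,F)$ gives $Q_{G-F}(f)\ge Q_G(f)-\frac\lambda2\norm f^2$ for all $f$, and the second claim follows by min--max.
\end{proof}

\subsection{Folding the Second Eigenvector}

\begin{lemma}\label{lem:fold}
If $\lambda_3>0$, then the sweep algorithm returns a cut of ratio at most $4\Delta_\mu\lambda_2/\lambda_3$.
\end{lemma}

\begin{proof}
Let $v=v_2$.
The continuous function $c\mapsto\ip{|v-c|}v$ equals $1$ at $c=\min v$ and $-1$ at $c=\max v$, so it vanishes at some $c$ strictly in between.
Put $w=|v-c|-a$, with the constant $a$ chosen so that $w\perp v_1$.
Then $w$ is orthogonal to both $v_1$ and $v_2$, and $|w(x)-w(y)|\le|v(x)-v(y)|$ for all $x,y$.
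Hence
\[
\lambda_3\norm w^2\le Q(w)\le Q(v)=\lambda_2 .
\]

The set $T=\{x:v(x)\le c\}$ is one of the prefixes examined by the algorithm.
Let $g$ equal $c-a$ on $T$ and $c+a$ on $\overline T$, so that $|v-g|=|w|$ at every vertex.
The vectors that are constant on $T$ and on $\overline T$ form a plane, with the orthonormal basis $v_1$ and
\[
u=\frac1{\sqrt s}\left(\frac{\one_T}{\mu(T)}-\frac{\one_{\overline T}}{\mu(\overline T)}\right),\qquad\text{where }s=\frac1{\mu(T)}+\frac1{\mu(\overline T)} .
\]
The squared distance from $v$ to this plane is $1-\ip uv^2$, and it is at most $\norm{v-g}^2\le\lambda_2/\lambda_3$.
By~\eqref{eq:spec} and~\eqref{eq:top},
\[
h(T)\le s\,|\partial T|=Q(u)\le\lambda_2+\lambda_n\bigl(1-\ip uv^2\bigr)\le\frac{2\lambda_n\lambda_2}{\lambda_3}\le\frac{4\Delta_\mu\lambda_2}{\lambda_3}.\qedhere
\]
\end{proof}

\subsection{Average Sensitivity of $\USC_2$}

It remains to see that two sparse cuts of one graph are close. The argument follows~\cite{KLLOT}.

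\begin{lemma}\label{lem:two}
If the cuts $S$ and $T$ have ratio at most $\beta$, then $\lambda_3\cdot D_\mu(S,T)\le8\beta\mu(V)$.
\end{lemma}

\begin{proof}
We may assume that $D:=D_\mu(S,T)>0$ and, by symmetry, that $S$ has the least weight among $S,\overline S,T,\overline T$.
From $\mu(S)\le\mu(T)$ we get $D\le2\mu(S\triangle T)\le4\mu(T\setminus S)$, and likewise $D\le4\mu(\overline T\setminus S)$.
Each of $T\setminus S$ and $\overline T\setminus S$ has at most $|\partial S|+|\partial T|\le\beta\mu(V)$ boundary edges.
So, with $\gamma=4\beta\mu(V)/D\ge\beta$, all three parts of the partition $(C_1,C_2,C_3)=(S,\,T\setminus S,\,\overline T\setminus S)$ are nonempty and satisfy $|\partial C_i|\le\gamma\mu(C_i)$.
Every $f=\sum_ia_i\one_{C_i}$ then has
\[
Q(f)\le2\sum_ia_i^2|\partial C_i|\le2\gamma\norm f^2,
\]
and min--max gives $\lambda_3\le2\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:un}]
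Take $\mu=1$, $\lambda_i=\lambda_i(G)$, and $H=G-F$.
Always $\lambda_2(H)\le\lambda_2$, and by Lemma~\ref{lem:del} we have $\lambda_3(H)\ge\lambda_3/2$ except with probability $n^{-7}$.
The exceptional event contributes at most $n\cdot n^{-7}\le1$ to the expectation.

Outside it, Lemma~\ref{lem:fold} shows that $S=\USC_2(G)$ and $T=\USC_2(H)$ have ratio at most $\beta=8\Delta\lambda_2/\lambda_3$ in $G$ and $H$, respectively.
Deleting edges cannot increase the ratio of $S$, so Lemma~\ref{lem:two} applies in $H$ and yields
\[
D_\mu(S,T)\le\frac{8\beta n}{\lambda_3(H)}\le128\,\frac{\lambda_2}{\lambda_3^2}\cdot\Delta n.\qedhere
\]
\end{proof}

\section{Spectral Clustering with Normalized Laplacian}\label{sec:no}

The same lemmas give the normalized form of the main theorem, which is Theorem~5.1 of~\cite{PY}.

\begin{theorem}\label{thm:no}
Under Assumption~\ref{as:no}, the $p$-average sensitivity of $\NSC_2$ with respect to volume is at most
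\[
256\,\frac{\nu_2(G)}{\nu_3(G)^2}\cdot\vol(G)+1 .
\]
\end{theorem}

\subsection{Assumptions}\label{subsec:as-no}

\begin{assumption}\label{as:no}
$\nu_3(G)\ge\max\{24p,\,48\tau^{-1}\log n\}$.
\end{assumption}

Among other conditions, \cite{PY} assumes $\nu_3(G)\ge c_1\tau^{-1}\log n$ and $p\le c_2\Delta^{-1}\log n$.
The constants are implicit there, and the proof takes $c_1$ sufficiently large in terms of $c_2$.
These two conditions imply ours once $c_1\ge\max\{48,24c_2\}$.

\subsection{Average Sensitivity of $\NSC_2$}

The only new point is that the deletion changes the weights.

\begin{lemma}\label{lem:del-no}
Let $j\ge2$ and suppose that $\nu_j(G)\ge\max\{24p,48\tau^{-1}\log n\}$.
With probability at least $1-n^{-7}$, the degrees $d'$ of $H=G-F$ satisfy $d/2\le d'\le d$, and
\[
\nu_j(H)\ge\lambda_j(H,d)\ge\nu_j(G)/2,\qquad\nu_{j-1}(H)\le2\nu_{j-1}(G).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:del} with $\mu=d$.
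It gives $\lambda_j(H,d)\ge\nu_j(G)/2$, and also $d'\ge d/2$ because $\nu_j(G)\le2$.
By min--max, $\lambda_i(H,d)\le\nu_i(H)\le2\lambda_i(H,d)\le2\nu_i(G)$ for every $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Use Lemma~\ref{lem:del-no} with $j=3$; its failure contributes at most $n^{-7}\vol(G)\le1$.
Otherwise, by Lemma~\ref{lem:fold} with $\Delta_\mu=1$, the outputs $S$ on $G$ and $T$ on $H$ have conductance at most $\beta=16\nu_2(G)/\nu_3(G)$ in their own graphs.
Thus $h_{H,d}(S)\le h_{G,d}(S)\le\beta$ and $h_{H,d}(T)\le h_{H,d'}(T)\le\beta$.
Lemma~\ref{lem:two}, for $H$ with the weights $d$, gives $D_d(S,T)\le16\beta\vol(G)/\nu_3(G)$, as required.
\end{proof}

\section{Spectral Clustering with $k$ Clusters}\label{sec:k}

Let $2\le k<n$ and $\mu=d$.
Write $\psi(x)=(v_1(x),\dots,v_k(x))$ and $U=\mathrm{span}(v_1,\dots,v_k)$, and let $|\cdot|$ be the Euclidean norm on $\R^k$.
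For a $k$-partition $\mathcal A$, let $W_{\mathcal A}$ be the space of vectors that are constant on each part.
We use the degree-weighted $k$-means objective of~\cite{PSZ}, on which the analysis in~\cite{PY} relies:
\[
\cost(\mathcal A)=\sum_{i=1}^k\min_{c\in\R^k}\sum_{x\in A_i}d_x|\psi(x)-c|^2=\sum_{j=1}^k\dist(v_j,W_{\mathcal A})^2 .
\]
The algorithm $\NSC_{k\text{-means}}$ returns a $k$-partition whose cost is within a factor $\alpha\ge1$ of the minimum.

\begin{theorem}\label{thm:k}
Under Assumption~\ref{as:k}, the $p$-average sensitivity of $\NSC_{k\text{-means}}$ with respect to volume is
\[
O\left(\frac{\alpha k^7\nu_k(G)}{\nu_{k+1}(G)}\cdot\vol(G)+1\right).
\]
\end{theorem}

This implies the bound $O(\alpha\kappa\vol(G)+1)$ of~\cite[Theorem~6.1]{PY}, where $\kappa=k^5\sqrt{\nu_k}/\nu_{k+1}$.
Indeed, that bound is trivial for $\kappa>1$, and otherwise $k^7\nu_k/\nu_{k+1}=\kappa^2\nu_{k+1}/k^3\le\kappa^2\le\kappa$.

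\subsection{Assumptions}

\begin{assumption}\label{as:k}
$\nu_{k+1}(G)\ge\max\{24p,\,48\tau^{-1}\log n\}$.
\end{assumption}

This follows from the conditions of~\cite{PY} as in Section~\ref{subsec:as-no}.
We need no condition on reliability or on the $k$-way expansion.

\subsection{Proof of Theorem~\ref{thm:k}}

The following result takes over the role of the intermediate value theorem.

\begin{theorem}[Hobby and Rice~\cite{HR}; see also~\cite{Pin}]\label{thm:HR}
For any integrable $\varphi_1,\dots,\varphi_r\colon[a,b]\to\R$, there is a step function $s\colon[a,b]\to\{-1,1\}$ with at most $r$ sign changes such that $\int_a^bs(t)\varphi_j(t)\,dt=0$ for all $j$.
\end{theorem}

\begin{lemma}\label{lem:zigzag}
Let $f\in\R^V$ and $1\in J\subseteq\{1,\dots,n\}$.
There are a $1$-Lipschitz function $z\colon\R\to\R$ and a vector $g$ with at most $|J|$ distinct values such that $z(f)\perp v_j$ for all $j\in J$ and $\norm{f-g}=\norm{z(f)}$.
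Here $z$ is applied entrywise.
\end{lemma}

\begin{proof}
Take an interval $[a,b]$ containing the values of $f$, and apply Theorem~\ref{thm:HR} to $\varphi_j(t)=\ip{\one_{\{f>t\}}}{v_j}$ for $j\in J\setminus\{1\}$.
Extend $s$ to $\R$ without further sign changes, and let $z(t)=c+\int_a^ts$.
Then $z(f)=c\one+\int_a^bs(t)\one_{\{f>t\}}\,dt$ is orthogonal to these $v_j$, and we choose $c$ to make it orthogonal to $v_1$.
The line splits into at most $|J|$ intervals, on the $i$-th of which $z(t)=\pm(t-c_i)$ for some $c_i$.
Set $g(x)=c_i$ when $f(x)$ lies in the $i$-th interval.
\end{proof}

We will fold a vector of $U$ that cannot be approximated with fewer than $k$ values.

\begin{lemma}\label{lem:spread}
Some unit vector $f\in U$ satisfies $\norm{f-g}^2\ge1/(64k^6)$ for every $g$ with at most $k-1$ distinct values.
\end{lemma}

\begin{proof}
Let $m(x)=d_x|\psi(x)|^2>0$, and let $\theta_{xy}$ be the angle between $\psi(x)$ and $\psi(y)$.
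Orthonormality says that $\sum_xd_x\psi(x)\psi(x)^\top=I_k$, whence
\[
\sum_xm(x)=k,\qquad\sum_{x,y}m(x)m(y)\cos^2\theta_{xy}=k .
\]
Give the ordered pair $(x,y)$ the weight $m(x)m(y)\sin^2\theta_{xy}$.

Let $f(x)=\xi\cdot\psi(x)$ for a uniformly random unit vector $\xi\in\R^k$, so that $f$ is a unit vector of $U$.
Put $\eta=k^{-5/2}/4$, and call $(x,y)$ \emph{close} if $|f(x)-f(y)|\le\eta(|\psi(x)|+|\psi(y)|)$.
We have $|\psi(x)-\psi(y)|\ge\max\{|\psi(x)|,|\psi(y)|\}\sin\theta_{xy}$.
By the standard estimate $\Pr[|\xi_1|\le t]\le t\sqrt k$, a pair of positive weight is therefore close with probability at most $2\eta\sqrt k/\sin\theta_{xy}$.
So we can fix $\xi$ such that the close pairs have total weight at most $2\eta\sqrt k\cdot k^2=1/2$.

Now let $g$ have at most $k-1$ values.
By Cauchy--Schwarz, the pairs with $g(x)=g(y)$ have total weight at least $k^2/(k-1)-k\ge1$.
Any such pair that is not close has a member in $B=\{x:|f(x)-g(x)|>\eta|\psi(x)|\}$.
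Hence
\[
\frac12\le2k\sum_{x\in B}m(x)\le\frac{2k}{\eta^2}\norm{f-g}^2=32k^6\norm{f-g}^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cost}
If $\nu_{k+1}>0$, then some $k$-partition has cost at most $320k^7\nu_k/\nu_{k+1}$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\nu_k/\nu_{k+1}$ and take $f$ from Lemma~\ref{lem:spread}.
For every $1$-Lipschitz $z$ we have $Q(z(f))\le Q(f)\le\nu_k$, so by~\eqref{eq:spec} the component of $z(f)$ orthogonal to $U$ has squared norm at most $\varepsilon$.
Thus Lemma~\ref{lem:zigzag} with $J=\{1,\dots,k\}$ gives a vector $g$ with at most $k$ values and $\norm{f-g}^2\le\varepsilon$.
Choose a $k$-partition $\mathcal A$ with $g\in W_{\mathcal A}$.

Fix $2\le j\le k$, and let $e_j=\dist(v_j,W_{\mathcal A})\le1$.
Lemma~\ref{lem:zigzag} with $J=\{1,\dots,k\}\setminus\{j\}$ gives $z$ with $z(f)=bv_j+r$, where $b\in\R$, $r\perp U$, and $\norm r^2\le\varepsilon$.
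As $|J|=k-1$, the choice of $f$ ensures $\norm{z(f)}^2\ge1/(64k^6)$.
Since $z(g)\in W_{\mathcal A}$,
\[
|b|e_j\le\norm{bv_j-z(g)}\le\norm r+\norm{z(f)-z(g)}\le2\sqrt\varepsilon .
\]
Therefore $e_j^2/(64k^6)\le(b^2+\norm r^2)e_j^2\le5\varepsilon$.
Sum over $j$, noting that $v_1\in W_{\mathcal A}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
Use Lemma~\ref{lem:del-no} with $j=k+1$; its failure contributes at most $2n^{-7}\vol(G)\le1$.
Assume from now on that its conclusion holds.
Let $\mathcal A$ and $\mathcal B$ be the outputs on $G$ and $H$, and put $\gamma=320\alpha k^7\nu_k(G)/\nu_{k+1}(G)$.
By Lemma~\ref{lem:cost}, their costs in their own graphs are at most $\gamma$ and $4\gamma$.
Let $U_H$ and $\norm\cdot_H$ be the bottom eigenspace and the norm of $H$, so that $\norm\cdot_H\le\norm\cdot\le\sqrt2\,\norm\cdot_H$.

In terms of orthogonal projections, $\cost(\mathcal A)=k-\mathrm{tr}(\Pi_U\Pi_{W_{\mathcal A}})$, which is symmetric in the two $k$-dimensional spaces.
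It follows that every unit vector of either space is within $\sqrt{\cost(\mathcal A)}$ of the other, and similarly in $H$.
Fix $i$ and let $w=\one_{A_i}$.
Project $w$ to $u\in U$ in the norm of $G$. Then, in the norm of $H$, project $u$ to $u'\in U_H$ and $u'$ to $w'\in W_{\mathcal B}$.
We have $\norm{u'}_H\le\norm u\le\norm w$ and $Q_H(u)\le Q_G(u)\le\nu_k(G)\norm w^2$, so
\[
\norm{w-u}^2\le\gamma\norm w^2,\qquad
\norm{u-u'}_H^2\le\frac{Q_H(u)}{\nu_{k+1}(H)}\le\gamma\norm w^2,\qquad
\norm{u'-w'}_H^2\le4\gamma\norm w^2 .
\]
By the triangle inequality, $\norm{w-w'}^2\le2\norm{w-w'}_H^2\le32\gamma\vol(A_i)$.

With volumes measured in $G$, let $C_i$ be the union of the parts of $\mathcal B$ that have more than half of their volume in $A_i$.
A part $B$ with a fraction $q$ of its volume in $A_i$ contributes $\min\{q,1-q\}\vol(B)$ to $\vol(A_i\triangle C_i)$.
It contributes at least $q(1-q)\vol(B)$ to $\norm{w-w'}^2$, because $w'$ is constant on $B$.
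Hence $\vol(A_i\triangle C_i)\le64\gamma\vol(A_i)$.
If $64\gamma<1$, the disjoint sets $C_1,\dots,C_k$ are all nonempty, so they are exactly the parts of $\mathcal B$, and $D_d(\mathcal A,\mathcal B)\le64\gamma\vol(G)$.
Otherwise, $D_d(\mathcal A,\mathcal B)\le2\vol(G)\le128\gamma\vol(G)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The stability of $2$-way spectral clustering under random edge deletion follows from a bound on the number of edges lost at each vertex, one fold of the second eigenvector, and a comparison of two sparse cuts.
Repeated folding shows that the ratio $\nu_k/\nu_{k+1}$ controls the stability of $k$-way clustering.
We have not tried to optimize the factor $k^7$ in that bound.

\end{document}
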